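# Worst-case distance between LSQR and TSVD solutions, with and without the minimal product stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bazán, Cunha and Borges showed that the relative distance between the $k$-th LSQR iterate and the $k$-th truncated SVD solution is at most $\varepsilon+\varphi$. Here $\varepsilon\sigma_k$ bounds the error of the rank-$k$ Golub-Kahan approximation, and $\varphi\sigma_k$ bounds the ratio of the residual norm to the norm of the iterate. Under their assumptions of exact arithmetic and no breakdown, we determine the worst case over all problem sizes up to absolute constants. For $0<\varepsilon\le1$ and $0<\varphi\le1/2$ its order is

$$\frac{\varphi^s-\varphi}{\varepsilon\,\bigl(1+s\log(1/\varphi)\bigr)^{(1-s)/2}},\qquad s=\sqrt{1-\varepsilon^2}.$$

We also determine the worst case at the index selected by their stopping rule. For each fixed $\varepsilon\in(0,1)$ its order is $\varphi^2\log(1/\varphi)+\varphi^{1+2s}$. Explicit families of tridiagonal matrices attain both orders.

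KEY WORDS: LSQR, Truncated SVD, Stopping rules, Ill-posed problems

## 1 Introduction

Consider the least squares problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n,$$

where $\|\cdot\|$ is the 2-norm and $A$ has singular triplets $(\sigma_j,\mathsf u_j,\mathsf v_j)$ with $\sigma_1\ge\dots\ge\sigma_n$. If $A$ is ill-conditioned and $b$ is noisy, a standard regularized solution is the truncated SVD (TSVD) solution $\mathsf x_k$. For large problems it is usually replaced by the LSQR iterate $x_k$ [2], which requires only $k$ steps of Golub-Kahan bidiagonalization (GKB) [3]. These vectors are

$$\mathsf x_k=\sum_{j=1}^k\frac{\mathsf u_j^Tb}{\sigma_j}\mathsf v_j,\qquad x_k=\underset{x\in\mathcal K_k}{\operatorname{argmin}}\|b-Ax\|,\qquad \mathcal K_k=\mathcal K_k(A^TA,A^Tb).$$

Let $r_k=b-Ax_k$ and $\Psi_k=\|r_k\|\|x_k\|$. Adapting a rule of Regińska [4], Bazán, Cunha and Borges [1] stop LSQR at the first $k$ for which $\Psi_k\le\Psi_{k-1}$ and $\Psi_{k+1}\ge\Psi_k$. We call this the minimal product rule. They motivate it for TSVD and carry it over to LSQR on the grounds that $x_k$ is close to $\mathsf x_k$. Their estimate [1, Theorem 4.1] reads

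$$D_k:=\frac{\|\mathsf x_k-x_k\|}{\|x_k\|}\le\frac{\gamma_k+\Phi_k}{\sigma_k},\qquad \gamma_k=\|A(I-P_k)\|,\quad \Phi_k=\frac{\|r_k\|}{\|x_k\|}, \tag{1}$$

where $P_k$ is the orthogonal projector onto $\mathcal K_k$.

The resemblance between the two methods has been studied in several other ways. Van der Sluis and van der Vorst [5] and Hansen [6, Chapter 6] describe the LSQR filter factors through the convergence of Ritz values. Fierro and Hansen [7] use subspace angles to compare TSVD with solutions obtained from rank-revealing decompositions. Huang and Jia [8] and Jia [9, 10] estimate $\gamma_k$ and the angle between $\mathcal K_k$ and the dominant singular subspace, under decay models for $\sigma_j$ and $\mathsf u_j^Tb$. Their results show that $\gamma_k<\sigma_k$ is the relevant regime for sufficiently severe decay. Another line of work, due to Nemirovskii [11] and continued in [12, 13], bounds the error with respect to the exact solution. To our knowledge, the best bound on $D_k$ in terms of the quantities in (1) has not been determined.

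Here we find the order of that bound, both at a general index and at the stopping index. Write $\varepsilon=\gamma_k/\sigma_k$ and $\varphi=\Phi_k/\sigma_k$. The right-hand side of (1) never falls below $\varepsilon$. We show that for fixed $\varepsilon\in(0,1)$ the distance in fact tends to zero with $\varphi$, uniformly in the dimension. However, it obeys no dimension-free bound that is linear in $\varphi$: the optimal Hölder exponent is $\sqrt{1-\varepsilon^2}$. At the stopping index the exponent improves to $\min\{2,1+2\sqrt{1-\varepsilon^2}\}$, with a logarithmic factor when $\varepsilon\le\sqrt3/2$. The upper bounds come from applying Harnack's inequality to a modified residual polynomial.

Section 2 fixes notation and states the result for a general index. Its upper bound is proved in Section 3. Section 4 treats the stopping rule, Section 5 constructs the examples that give both lower bounds, and Section 6 concludes.

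## 2 LSQR as an approximation to TSVD

As in [1], arithmetic is exact and GKB runs to completion, which we take to mean $\dim\mathcal K_n=n$. The right GKB vectors then form an orthogonal matrix $V=[v_1,\dots,v_n]$, whose first $k$ columns $V_k$ span $\mathcal K_k$. The matrix $T=V^TA^TAV$ is positive definite, tridiagonal and unreduced. For $1\le k<n$ write

$$T=\begin{pmatrix}T_k&\eta\,e_ke_1^T\\ \eta\,e_1e_k^T&S\end{pmatrix},\qquad \eta>0,\qquad \zeta=e_k^TT_k^{-1}e_k. \tag{2}$$

Then $\|S\|=\gamma_k^2\ge\sigma_{k+1}^2$. We abbreviate

$$t_j=\sigma_j^2,\quad b_j=\mathsf u_j^Tb,\quad \omega_j=\mathsf v_j^Tv_{k+1},\quad R=\|r_k\|,\quad X=\|x_k\|,\quad g=\|A^Tr_k\|.$$

The standard relations for LSQR are

$$x_k=V_ky,\qquad T_ky=\|A^Tb\|e_1,\qquad A^Tr_k=-\eta y_kv_{k+1},\qquad r_k=p(AA^T)b,$$

where $y_k$ is the last entry of $y$ and $p(z)=\det(I-zT_k^{-1})$. Thus $g=\eta|y_k|$. Also $g\le\gamma_kR$, because $A^Tr_k=(I-P_k)A^Tr_k$.

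In the singular basis, $\|\mathsf x_k-x_k\|^2=E_0^2+E^2$, where

$$E_0^2=\sum_{j\le k}\frac{p(t_j)^2b_j^2}{t_j},\qquad E^2=\sum_{j>k}(\mathsf v_j^Tx_k)^2=\sum_{j>k}\frac{(1-p(t_j))^2b_j^2}{t_j}.$$

Since $\sigma_j|p(t_j)b_j|=g|\omega_j|$, we also have

$$|\mathsf v_j^Tx_k|=g|\omega_j|\,\frac{|1/p(t_j)-1|}{t_j}\qquad\text{if }p(t_j)\ne0. \tag{3}$$

One more identity will be used repeatedly. Let $J$ be a positive definite unreduced tridiagonal matrix of order $k$, and let $q(z)=\det(I-zJ^{-1})$. By the cofactor formula, $e_k^T(J-zI)^{-1}e_1$ is a nonzero multiple of $1/q(z)$. Hence, if $J\tilde y$ is a nonzero multiple of $e_1$, then $\tilde y_k\ne0$ and

$$e_k^T(J-zI)^{-1}\tilde y=\tilde y_k\,\frac{1/q(z)-1}{z},\qquad e_k^TJ^{-1}\tilde y=\tilde y_k\operatorname{tr}J^{-1}. \tag{4}$$

The function $(1/q(t)-1)/t$ has positive Taylor coefficients, so it is nondecreasing for $0\le t<\lambda_{\min}(J)$.

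Our first lemma reduces the problem to estimating $E$. Its proof uses Nemirovskii's device of dividing the residual polynomial by its first linear factor [11, 12].

**Lemma 2.1.** *We have $E_0\le E/2$, $E_0\le\gamma_k^2R/\sigma_k^3$ and $E\le\min\{1,\gamma_k/\sigma_k\}X$.*

*Proof:* Let $\theta=\lambda_{\min}(T_k)$, so that $\theta\le t_k$, and let $\hat p(t)=p(t)/(1-t/\theta)$. Since $A^Tr_k\perp\mathcal K_k$, we have $\sum_jt_jp(t_j)\hat p(t_j)b_j^2=0$. On $[0,\theta]$ we have $0\le p\hat p\le1$ and $1-p(t)\ge t/\theta$. Therefore

$$\sum_{t_j>\theta}\frac{\theta t_j}{t_j-\theta}\,p(t_j)^2b_j^2\le\sum_{t_j<\theta}t_jb_j^2\le\theta^2E^2.$$

The left side is at least $4\theta^2E_0^2$, because $t^2\ge4\theta(t-\theta)$ and $p(\theta)=0$. Next,

$$E_0^2=g^2\sum_{j\le k}\frac{\omega_j^2}{t_j^2}\le\frac{g^2\|Av_{k+1}\|^2}{\sigma_k^6}\le\frac{\gamma_k^4R^2}{\sigma_k^6}.$$

The last assertion follows from [1, Lemma 4.1], which bounds the sine of the largest angle between $\mathcal K_k$ and $\operatorname{span}\{\mathsf v_1,\dots,\mathsf v_k\}$ by $\gamma_k/\sigma_k$. □

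For $\varepsilon,\varphi>0$ define the worst-case distance

$$W(\varepsilon,\varphi)=\sup\{D_k:\ \gamma_k\le\varepsilon\sigma_k,\ \Phi_k\le\varphi\sigma_k\}. \tag{5}$$

The supremum is over problems of all sizes for which GKB runs to completion, and over all $1\le k<n$. The function $W$ is nondecreasing in both arguments, and (1) says that $W\le\varepsilon+\varphi$. For $0<\varepsilon\le1$ and $0<\varphi\le1/2$ put

$$s=\sqrt{1-\varepsilon^2},\qquad a=1-s,\qquad \ell=\log\frac1\varphi,\qquad \Lambda(\varepsilon,\varphi)=\frac{\varphi^s-\varphi}{\varepsilon(1+s\ell)^{a/2}}.$$

Note that $\varepsilon^2/2\le a\le\varepsilon^2$.

**Theorem 2.1.** *(a) There are absolute constants $c,C>0$ such that*

$$c\,\Lambda(\varepsilon,\varphi)\le W(\varepsilon,\varphi)\le C\,\Lambda(\varepsilon,\varphi),\qquad 0<\varepsilon\le1,\quad 0<\varphi\le\tfrac12.$$

*For arbitrary $\varepsilon,\varphi>0$, the same inequalities hold with $\Lambda(\min\{\varepsilon,1\},\min\{\varphi,\frac12\})$.*

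*(b) If $\varepsilon,\varphi\to0$ while $\varepsilon^2\ell$ stays bounded, then $W(\varepsilon,\varphi)=(1+o(1))(\varphi^s-\varphi)/\varepsilon$. If moreover $\varepsilon^2\ell\to0$, then*

$$W(\varepsilon,\varphi)=\bigl(\tfrac12+o(1)\bigr)\,\varepsilon\varphi\log(1/\varphi).$$

**Remark 1:** In the last regime of (b), the sum in (1) can be replaced by the product of its two terms, at the unavoidable cost of one logarithm. For fixed $\varepsilon\in(0,1)$, part (a) gives the order $\varphi^s\ell^{-(1-s)/2}$. For $\varepsilon\ge1$, the worst case does not tend to zero with $\varphi$.

## 3 Upper bounds via Harnack's inequality

In this section the constants implied by $\lesssim$ and $\asymp$ are absolute.

### 3.1 An inequality for polynomials with real zeros

The exponent $s$ originates in the following lemma, whose constant does not depend on the degree.

**Lemma 3.1.** *Let $q(z)=\prod_{i=1}^k(1-z/\lambda_i)$ with $1=\lambda_1<\dots<\lambda_k$, and write*

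$$\frac1{q(z)}=1+z\sum_{i=1}^k\frac{\alpha_i}{\lambda_i-z}.$$

*For $0<t<1$ put $\rho=\sqrt{1-t}$ and $M=\sum_i|\alpha_i|/(\lambda_i-t)$. Then*

$$1/q(t)\le(120M)^{1-\rho}.$$

*Proof:* From $1+tM\ge1/q(t)\ge1/(1-t)$ we get $M\ge\rho^{-2}$. Set $\nu=\rho M/2$, so that $\rho\nu\ge1/2$, and define

$$F_\pm(w)=\sum_{\pm\alpha_i>0}\frac{|\alpha_i|\,w}{w^2+\lambda_i-1},\qquad O(w)=\frac{1+\rho}{\nu}\,\frac{(1+w)^2}{w}\,\bigl(\nu+F_+(w)\bigr)\bigl(\nu+F_-(w)\bigr).$$

The functions $F_\pm$ have nonnegative real part for $\operatorname{Re}w>0$. Away from their poles, they are purely imaginary on the imaginary axis. Moreover,

$$\frac1{q(1-w^2)}=1+\frac{1-w^2}{w}\bigl(F_+(w)-F_-(w)\bigr).$$

At $w=\mathrm ix$ with $x$ real, we have $|\nu+F_+||\nu+F_-|\ge\max\{\nu^2,\nu|F_+-F_-|\}$. Consequently, except at finitely many points,

$$\frac1{|q(1+x^2)|}\le\frac{1+x^2}{|x|}\Bigl(\frac12+|F_+-F_-|\Bigr)\le|O(\mathrm ix)|.$$

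Each index $i$ occurs in only one of $F_\pm$, and $\lambda_1=1$. Hence $P(w)=O(w)q(1-w^2)$ is a polynomial. It has no zeros in $\operatorname{Re}w>0$, and $|P|\ge1$ on the imaginary axis. By the maximum principle for $1/P$, the harmonic function $U=\log|P|$ is nonnegative in the right half-plane. Harnack's inequality in that half-plane gives $U(\rho)\ge\rho U(1)$; see [14]. Since $P(1)=O(1)$, this means

$$\frac1{q(t)}\le O(\rho)^{1-\rho}\Bigl(\frac{O(\rho)}{O(1)}\Bigr)^{\rho}.$$

We have $F_+(\rho)+F_-(\rho)=2\nu$, so $O(\rho)\le2(1+\rho)^3M$. Termwise comparison gives $F_\pm(1)\ge\rho F_\pm(\rho)$, and therefore

$$\Bigl(\frac{O(\rho)}{O(1)}\Bigr)^{\rho}\le\Bigl(1+\frac{(1-\rho)^2}{4\rho}\Bigr)^{\rho}\rho^{-2\rho}\le\exp\Bigl(\frac{(1-\rho)^2}4+2(1-\rho)\Bigr).$$

Finally, $(1+\rho)^3e^{(1-\rho)/4}\le8$ on $[0,1]$, and $16e^2<120$. □

### 3.2 A modified projected problem

Scale the problem so that $\sigma_k=1$, and suppose that $\gamma_k\le\varepsilon<1$ and $R\le\varphi X$. The polynomial $p$ may have a zero below $1$, so Lemma 3.1 does not apply to it. We move this zero by changing the last diagonal entry of $T_k$, as in the construction of Gauss-Radau rules [15].

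Let $\chi=e_1^T(I-S)^{-1}e_1$, so that $\chi\le s^{-2}$. The matrix $T-I$ has at most $n-k$ negative eigenvalues, and its block $S-I$ already has $n-k$. Its Schur complement $T_k-I+\eta^2\chi e_ke_k^T$ is therefore positive semidefinite. Since $\lambda_{\min}(T_k)\le1$, there is a $\xi\in[0,\eta^2\chi]$ such that

$$J=T_k+\xi e_ke_k^T\qquad\text{satisfies}\qquad\lambda_{\min}(J)=1.$$

Positive definiteness of $T$ gives $\eta^2\zeta\le e_1^TSe_1\le\varepsilon^2$, so $\xi\zeta\le\varepsilon^2/s^2$. The Sherman-Morrison formula and the inequality $e_ke_k^T\preceq\zeta T_k$ now give

$$\vartheta:=\xi e_k^TJ^{-1}e_k=\frac{\xi\zeta}{1+\xi\zeta}\le\varepsilon^2,\qquad J^{-1}e_k=(1-\vartheta)T_k^{-1}e_k,\qquad I\preceq J\preceq s^{-2}T_k. \tag{6}$$

Define

$$\tilde y=J^{-1}T_ky=y-\xi y_kJ^{-1}e_k,\qquad q(z)=\det(I-zJ^{-1}),\qquad N=\|(J-\varepsilon^2I)^{-1}e_k\|.$$

Then $\tilde y_k=(1-\vartheta)y_k$. By (4), $\tilde y^T(y-\tilde y)=\xi y_k\tilde y_k\operatorname{tr}J^{-1}\ge0$, so $\|\tilde y\|\le X$. Expand (4) in eigenvectors of $J$ and apply the Cauchy-Schwarz inequality. This shows that $M\le NX/|\tilde y_k|$ in Lemma 3.1 whenever $t\le\varepsilon^2$. Thus

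$$\frac1{q(t)}\le\Bigl(\frac{120NX}{|\tilde y_k|}\Bigr)^{1-\sqrt{1-t}},\qquad 0<t\le\varepsilon^2. \tag{7}$$

For $j>k$, partition $V^T\mathsf v_j=(z_j^T,w_j^T)^T$ as in (2), and put $\rho_j=\sqrt{1-t_j}$. The first block row of the eigenvalue equation gives

$$z_j=c_j(J-t_jI)^{-1}e_k,\qquad c_j=\xi e_k^Tz_j-\eta\omega_j. \tag{8}$$

**Lemma 3.2.** *We have $\rho_j>s$ for $j>k$, and*

$$\sum_{j>k}c_j^2\le\frac{\eta^2}{s^4},\qquad \sum_{j>k}\frac{c_j^2N^2s^6}{\rho_j^4(\rho_j^2-s^2)}\le1. \tag{9}$$

*Moreover,*

$$E\le E_1+\frac{\varepsilon^2g}{s^4},\qquad\text{where}\quad E_1^2=\sum_{j>k}c_j^2\tilde y_k^2\Bigl(\frac{1/q(t_j)-1}{t_j}\Bigr)^2. \tag{10}$$

*Proof:* The second block row of the eigenvalue equation gives

$$\eta e_k^Tz_j=(t_j-\varepsilon^2/2)\,\omega_j-e_1^T(S-\varepsilon^2I/2)\,w_j.$$

By Bessel's inequality, each term on the right has Euclidean norm at most $\varepsilon^2/2$ as a sequence in $j>k$. Hence $(\sum c_j^2)^{1/2}\le\xi\varepsilon^2/\eta+\eta\le\eta/s^2$.

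Let $\mathcal S=\operatorname{span}\{\mathsf v_1,\dots,\mathsf v_k\}$. Since $\varepsilon<1$, we have $\mathcal S\cap\mathcal K_k^\perp=\{0\}$. Counting dimensions, every $z\in\mathcal S^\perp$ has a $z'\in\mathcal S$ with $z+z'\in\mathcal K_k^\perp$. The inequality $\|A(z+z')\|\le\varepsilon\|z+z'\|$ implies $s^2\|z'\|^2\le\varepsilon^2\|z\|^2-\|Az\|^2$. For $x\in\mathcal K_k$ it follows that

$$(x^Tz)^2=(x^Tz')^2\le s^{-2}\|x\|^2\bigl(\varepsilon^2\|z\|^2-\|Az\|^2\bigr).$$

Because $T$ is unreduced, $v_1^T\mathsf v_j\ne0$. Taking $x=v_1$ and $z=\mathsf v_j$ therefore shows that $t_j<\varepsilon^2$. Taking $z=\sum_{j>k}(\mathsf v_j^Tx)\mathsf v_j/(\varepsilon^2-t_j)$ gives

$$\sum_{j>k}\frac{(\mathsf v_j^Tx)^2}{\rho_j^2-s^2}\le\frac{\|x\|^2}{s^2},\qquad x\in\mathcal K_k.$$

Apply this to $x=V_k(J-\varepsilon^2I)^{-1}e_k$, whose norm is $N$. For $\lambda\ge1$ we have $(\lambda-\varepsilon^2)/(\lambda-t_j)\ge s^2/\rho_j^2$. Thus (8) gives $|\mathsf v_j^Tx|\ge|c_j|N^2s^2/\rho_j^2$, which proves the second inequality in (9).

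Finally, let $\beta(t)=e_k^TJ^{-1}(J-tI)^{-1}e_k$. By (4) and (8),

$$\mathsf v_j^Tx_k=z_j^Ty=c_j\tilde y_k\,\frac{1/q(t_j)-1}{t_j}+c_jy_k\,\xi\beta(t_j).$$

Here $0\le\xi\beta(t_j)\le\vartheta/s^2\le\varepsilon^2/s^2$, so (10) follows from (9). □

### 3.3 Proof of the upper bounds in Theorem 2.1

Keep the assumptions of Section 3.2, fix $0<\delta\le1$, and set

$$\mu_j^2=\frac{c_j^2s^4}{\eta^2}+\delta^2\frac{c_j^2N^2s^6}{\rho_j^4(\rho_j^2-s^2)},\qquad\mu_j\ge0.$$

Then $\sum\mu_j^2\le1+\delta^2$ by (9). Since $g\le\varepsilon\varphi X$,

$$|c_j\tilde y_k|\le\mu_j\frac{\varepsilon\varphi X}{s^2},\qquad |c_j|N\le\mu_j\frac{\rho_j^2\sqrt{\rho_j^2-s^2}}{\delta s^3}.$$

The function $h_\rho(x,x')=x^\rho(x+x')^{1-\rho}-x$ is homogeneous of degree one and nondecreasing in each of $x,x'\ge0$. For $x$, this follows from the arithmetic-geometric mean inequality. By (7), the square root of the $j$-th term of $E_1^2$ is at most $h_{\rho_j}(|c_j\tilde y_k|,120|c_j|NX)/t_j$. Thus (10) gives

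$$\frac EX\le\sqrt{1+\delta^2}\,\frac{\varepsilon\varphi}{s^2}\sup_{s<\rho<1}\frac{e^{(1-\rho)Z(\rho)}-1}{1-\rho^2}+\frac{\varepsilon^3\varphi}{s^4},\qquad e^{Z(\rho)}=1+\frac{120\rho^2\sqrt{\rho^2-s^2}}{\delta s\varepsilon\varphi}. \tag{11}$$

It remains to compare this with $\Lambda$.

*The case $s\ell\le2$.* This case includes $\varepsilon=1$. Here $\Lambda\asymp\min\{1,a\ell\}/\varepsilon$. We have $\ell\ge\log2$, and either $\ell\le4$ or $a\ge1/2$. Hence

$$\Lambda\asymp\varepsilon\qquad\text{if }s\ell\le2. \tag{12}$$

The upper bound then follows from Lemma 2.1. The same lemma covers $\varepsilon>1$ or $\varphi>1/2$.

*The case $s\ell\ge2$.* Define $Y$ by $e^Y=s^2e^\ell/\sqrt{s\ell}$. Since $s\ge1/\ell$, we have $\ell/4\le\ell-2\log\ell\le Y\le\ell$. Since $s^{-2s}\asymp1$,

$$\Lambda\asymp\varepsilon\varphi\,s^{-2}e^{aY}\min\{\ell,1/a\}\qquad\text{if }s\ell\ge2. \tag{13}$$

Take $\delta=1$ and write $\rho=s+u/\ell$ with $u>0$. Then $\rho\le s(1+u)$ and $\rho^2-s^2\le s(1+u)^2/\ell$. Consequently $e^{Z(\rho)}\le121(1+u)^3e^Y/\varepsilon$. As $\varepsilon^{-a}\le2$, we obtain

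$$e^{(1-\rho)Z(\rho)}\lesssim(1+u)^3e^{-u/4}e^{aY}.$$

Also $e^{Z(\rho)}\le1+120e^\ell/s$, so $Z(\rho)\lesssim\ell$. From $a=1-\rho+u/\ell$ we get

$$\min\{\ell,1/(1-\rho)\}\le(1+u)\min\{\ell,1/a\}.$$

Using $e^x-1\le e^x\min\{x,1\}$, we conclude that

$$\frac{e^{(1-\rho)Z(\rho)}-1}{1-\rho^2}\lesssim(1+u)^4e^{-u/4}e^{aY}\min\{\ell,1/a\}.$$

By (13), the first term in (11) is $\lesssim\Lambda$. So is the second, because $s^{-2}\lesssim e^{aY}$. Indeed, this is clear for $s\ge1/2$, while for $s<1/2$ we have $s^{-2}\le\ell^2$ and $aY\ge\ell/8$. The inequality $E_0\le E/2$ completes the upper bound in (a).

For (b), note that $(e^{xZ}-1)/x$ increases with both $x$ and $Z$. The supremum in (11) is therefore at most

$$\varepsilon^{-2}\Bigl[\Bigl(1+\frac{120}{\delta s\varphi}\Bigr)^a-1\Bigr].$$

For fixed $\delta$ and bounded $a\ell$, this is $(1+o(1))\varepsilon^{-2}(e^{a\ell}-1)$. The last term in (11) and the bound $E_0/X\le\varepsilon^2\varphi$ are both negligible compared with $(\varphi^s-\varphi)/\varepsilon\ge\varepsilon\varphi\ell/2$. Letting $\delta\to0$ proves the upper bound in (b). □

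## 4 The distance at the stopping index

Let $\widehat W(\varepsilon,\varphi)$ be the supremum (5), restricted to the cases in which $k$ is the index selected by the minimal product rule.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,C_\varepsilon>0$ such that, for $0<\varphi\le1/2$,*

$$c_\varepsilon\bigl(\varphi^2\ell+\varphi^{1+2s}\bigr)\le\widehat W(\varepsilon,\varphi)\le C_\varepsilon\bigl(\varphi^2\ell+\varphi^{1+2s}\bigr).$$

*The upper bound holds for $D_k$ at every index $1\le k<n$ with $\gamma_k\le\varepsilon\sigma_k$, $\Phi_k\le\varphi\sigma_k$ and $\Psi_{k+1}\ge\Psi_k$.*

We first express the stopping test through the usual conjugate gradient update [16]. A subscript on $R$, $X$, $g$, $\eta$ or $\zeta$ indicates the step to which it refers.

**Lemma 4.1.** *For $1\le j<n$ let*

$$\pi_j=\operatorname{tr}T_j^{-1},\qquad f_j=v_{j+1}-\eta_jV_jT_j^{-1}e_j,\qquad d_j=\|Af_j\|^2=e_{j+1}^TTe_{j+1}-\eta_j^2\zeta_j.$$

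*Then*

$$R_j^2-R_{j+1}^2=\frac{g_j^2}{d_j},\qquad X_{j+1}^2-X_j^2=(R_j^2-R_{j+1}^2)\Bigl(2\pi_j+\frac{\|f_j\|^2}{d_j}\Bigr). \tag{14}$$

*Consequently,*

$$\Psi_{j+1}\ge\Psi_j\quad\Longleftrightarrow\quad\Bigl(2\pi_j+\frac{\|f_j\|^2}{d_j}\Bigr)R_{j+1}^2\ge X_j^2. \tag{15}$$

*Proof:* Write $x_j=V_jy$. The vector $f_j$ is $A^TA$-orthogonal to $\mathcal K_j$, so $x_{j+1}=x_j-(\eta_jy_j/d_j)f_j$. By (4), $x_j^Tf_j=-\eta_jy_j\pi_j$. These relations give (14). For (15), use

$$\Psi_{j+1}^2-\Psi_j^2=R_{j+1}^2(X_{j+1}^2-X_j^2)-X_j^2(R_j^2-R_{j+1}^2).\qquad\square$$

*Proof of the upper bound in Theorem 4.1:* Implied constants may now depend on $\varepsilon$. By Lemma 2.1, it suffices to bound $E$ for small $\varphi$. We use the notation of Section 3.2, and put $\psi=g/X$ and $Z=\log(120/(s^4\psi))$. Since $\psi\le\varepsilon\varphi$, we have $Z>1$.

By (6), $N\le s^{-2}\sqrt\zeta\le1/(s^2\eta)$ and $|\tilde y_k|\ge s^2|y_k|$. Hence (7) implies

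$$1/q(t)\le e^{(1-\sqrt{1-t})Z},\qquad 0<t\le\varepsilon^2. \tag{16}$$

Also $T_k\succeq s^2I$, so $\|f_k\|^2\le1+\eta^2\zeta/s^2\le s^{-2}$. Since $R_{k+1}\le\varphi X$, the test (15) forces

$$\pi_k\ge\frac1{4\varphi^2}\qquad\text{or}\qquad d_k\le\frac{2\varphi^2}{s^2}.$$

In the first case, (6) and (16) give

$$Z\ge\log\frac1{q(\varepsilon^2)}\ge\varepsilon^2\operatorname{tr}J^{-1}\ge\frac{\varepsilon^2s^2}{4\varphi^2}.$$

Thus $\psi$ is exponentially small in $\varphi^{-2}$. By (9), (10) and (16), $E/X\lesssim\psi e^{aZ}\lesssim\psi^s\lesssim\varphi^3$.

In the second case, (14) gives $g^2\le d_kR^2$, so $\psi\lesssim\varphi^2$. We claim that

$$\sum_{j>k}t_jc_j^2\tilde y_k^2\le g^2d_k. \tag{17}$$

The Schur complement $S'=S-\eta^2\zeta e_1e_1^T$ satisfies $0\preceq S'\preceq\varepsilon^2I$ and $e_1^TS'e_1=d_k$. For small $\varphi$ this gives

$$\chi':=e_1^T(I-S')^{-1}e_1\le1+d_k/s^2\le\varepsilon^{-2}.$$

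The Sherman-Morrison formula gives $\chi'=\chi/(1+\eta^2\zeta\chi)$. As $\xi\le\eta^2\chi$, we obtain $\xi(1-\vartheta)\le\eta^2\chi'\le\eta^2/\varepsilon^2$. On the other hand, (6) and (8) yield

$$\eta\,\mathsf v_j^Tf_k=\eta\omega_j-\eta^2e_k^TT_k^{-1}z_j=-c_j\Bigl[1-\vartheta+\beta(t_j)\Bigl(\frac{\eta^2}{1-\vartheta}-\xi t_j\Bigr)\Bigr].$$

The bracket is at least $1-\vartheta$, so $|c_j\tilde y_k|\le g|\mathsf v_j^Tf_k|$. Squaring, multiplying by $t_j$ and summing proves (17).

Next, (16) implies

$$\frac{1/q(t)-1}{t}\lesssim Z+\sqrt t\,e^{aZ},\qquad 0<t\le\varepsilon^2.$$

For $t\le1/Z$, the left side is at most $(e^{tZ}-1)/t\le2Z$. For $t\ge\varepsilon^2/2$, the estimate is immediate. For the remaining $t$, it follows from $Z^{3/2}e^{(1-\sqrt{1-\varepsilon^2/2})Z}\lesssim e^{aZ}$.

Combining this estimate with (9), (10) and (17), we obtain

$$E/X\lesssim\psi Z+\sqrt{d_k}\,\psi^s\lesssim\varphi^2\ell+\varphi^{1+2s}.\qquad\square$$

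## 5 Extremal examples

Any positive definite unreduced tridiagonal matrix $T$, together with any least squares residual norm $R_n\ge0$, is realized by

$$A=\begin{pmatrix}T^{1/2}\\0\end{pmatrix},\qquad b=\begin{pmatrix}T^{-1/2}e_1\\R_n\end{pmatrix}. \tag{18}$$

The last row is omitted if $R_n=0$. Here $A^Tb=e_1$, GKB runs to completion, and $v_j=\pm e_j$. The signs of the off-diagonal entries of $T$ affect none of the norms below. If $T_k\succeq I$, then $\sigma_k\ge1$ by interlacing. The constraints in (5) then follow from $\|S\|\le\varepsilon^2$ and $R\le\varphi X$.

### 5.1 A model matrix

Both examples use a finite difference model of a string with a point mass at one end. Fix $0<\rho<1$ and $\tau>0$. For an integer $K\ge2$, put $h=\tau/K$ and define $\kappa(w)>0$ by $2\cosh\kappa(w)-2=h^2w^2$. Let $Q$ be the symmetric matrix of order $K+1$ with $u^TQu=\sum_{i=1}^K(u_{i+1}-u_i)^2$, and set

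$$\mu=\frac{\sinh\kappa(\rho)}{h^2\rho^2},\qquad G=\operatorname{diag}(\mu+\tfrac12,1,\dots,1,\tfrac12),\qquad H=I+h^{-2}G^{-1/2}QG^{-1/2}.$$

Then $H\succeq I$ is unreduced and tridiagonal. Write

$$q_K(z)=\det(I-zH^{-1}),\qquad \chi_K=e_{K+1}^T\bigl(H-(1-\rho^2)I\bigr)^{-1}e_{K+1},$$

$$\Delta(w)=w\sinh w\tau+\frac{w^2}\rho\cosh w\tau,\qquad \Gamma(\tau)=\cosh^2\tau+\rho\int_0^\tau\cosh^2x\,dx.$$

The function $\Gamma$ increases from $1$ to $\infty$ and satisfies $\Gamma(\tau)\le e^{2\tau}$.

**Lemma 5.1.** *As $K\to\infty$, we have $q_K(1-w^2)\to\Delta(w)/\Delta(1)$ uniformly for $w\in[\rho,1]$, and*

$$\frac{(e_{K+1}^TH^{-1}e_1)^2}{\chi_K}\to\frac1{\Delta(1)^2},\qquad\|H^{-1}e_1\|^2\to\frac{\Gamma(\tau)}{\rho^2\Delta(1)^2}.$$

*Proof:* Let $\kappa=\kappa(w)$ and $u_i=\cosh((K+1-i)\kappa)$. Substitution gives $(Q+h^2w^2G)u=\Delta_K(w)e_1$, where

$$\Delta_K(w)=\sinh\kappa\,\sinh K\kappa+\mu h^2w^2\cosh K\kappa.$$

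Hence

$$\bigl(H-(1-w^2)I\bigr)^{-1}e_1=\frac{h^2\sqrt{\mu+1/2}}{\Delta_K(w)}\,G^{1/2}u.$$

Since $u_{K+1}=1$, the cofactor formula shows that $q_K(1-w^2)=\Delta_K(w)/\Delta_K(1)$.

For $w=\rho$, the choice of $\mu$ makes the vector $u'_i=e^{-(K+1-i)\kappa}$ satisfy $(Q+h^2\rho^2G)u'=(\sinh\kappa)e_{K+1}$. Therefore $\chi_K=h^2/(2\sinh\kappa(\rho))$.

Now $\kappa(w)/h\to w$ and $h\mu\to1/\rho$, so $\Delta_K(w)/h\to\Delta(w)$ uniformly on $[\rho,1]$. For $w=1$, convergence of the trapezoidal rule gives $h\,u^TGu\to\Gamma(\tau)/\rho$. All three limits follow. □

### 5.2 Proof of the lower bounds in Theorem 2.1

Implied constants are absolute in this subsection. Suppose first that $s\ell\ge2$, and choose

$$\rho^2=s^2+\frac{\varepsilon^2s}{\ell},\qquad t=1-\rho^2=\varepsilon^2\Bigl(1-\frac s\ell\Bigr).$$

Take $k=K+1$, $n=k+1$, $R_n=0$ and

$$T=\begin{pmatrix}H&\eta e_k\\ \eta e_k^T&\varepsilon^2\end{pmatrix},\qquad \eta^2\chi_K=\varepsilon^2-t=\rho^2-s^2.$$

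The block $H-tI$ is positive definite, and its Schur complement in $T-tI$ is zero. Thus $t>0$ is the smallest eigenvalue of $T$. Also $\gamma_k=\varepsilon$, and $R\le g/\sqrt t$ because $A$ is square.

An eigenvector for $t$ has last entry $1$ and leading part $-\eta(H-tI)^{-1}e_k$. The squared norm of that part is at most $\eta^2\chi_K/\rho^2\le\varepsilon^2$. Hence $\omega_n^2\ge1/(1+\varepsilon^2)$, and (3) gives

$$D_k\ge\frac EX\ge\frac gX\,\frac{1/q_K(t)-1}{t\sqrt{1+\varepsilon^2}}.$$

By Lemma 5.1 and the identity $\Delta(\rho)=\rho e^{\rho\tau}$,

$$\frac gX\to\frac{\rho\sqrt{\rho^2-s^2}}{\sqrt{\Gamma(\tau)}},\qquad \frac1{q_K(t)}\to\frac{\Delta(1)}{\Delta(\rho)}\ge\frac{1+\rho}{2\rho^2}\,e^{(1-\rho)\tau}.$$

With $Y$ as in (13), we have $\rho\sqrt{\rho^2-s^2}/(\varphi\sqrt t)\ge e^Y>1$. There is therefore a $\tau_0\ge Y$ for which the limit of $g/X$ equals $\varphi\sqrt t$. For $\tau>\tau_0$ and large $K$, the example satisfies $R\le\varphi X$. Let $K\to\infty$ and then $\tau\downarrow\tau_0$. Since $(1+\rho)/(2\rho^2)\ge1$, we obtain

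$$W(\varepsilon,\varphi)\ge\frac{\varphi}{\varepsilon\sqrt{1+\varepsilon^2}}\,\frac{1+\rho}{2\rho^2}\,\bigl(e^{(1-\rho)Y}-1\bigr). \tag{19}$$

Our choice of $\rho$ gives $\rho^2\le2s^2$ and $0\le\rho-s\le a/\ell$. Consequently $(1-\rho)Y\ge\max\{aY-1,\ a\ell/8\}$, and

$$e^{(1-\rho)Y}-1\gtrsim e^{aY}\min\{1,a\ell\}.$$

Comparing (19) with (13) proves $W\gtrsim\Lambda$.

In the regime of part (b), we have $s\ell\ge2$ eventually, $\rho\to1$ and $(1-\rho)Y/(a\ell)\to1$. The right side of (19) is then $(1+o(1))(\varphi^s-\varphi)/\varepsilon$, as required.

If $\varepsilon<1$ and $s\ell<2$, monotonicity and (12) give

$$W(\varepsilon,\varphi)\ge W(\varepsilon,e^{-2/s})\gtrsim\varepsilon\asymp\Lambda(\varepsilon,\varphi).$$

Letting $\varepsilon\uparrow1$ with $\varphi$ fixed shows that $W(1,\varphi)\gtrsim1$. The cases $\varepsilon>1$ or $\varphi>1/2$ follow by monotonicity. □

**Remark 2:** Closeness of the two solutions does not imply closeness of the products used by the stopping rule. In this example the TSVD residual norm is $|b_n|=\sqrt t\,E/(1-p(t))\ge\sqrt t\,E$. Fix $\varepsilon\in(0,1)$ and let $\varphi\to0$. Then $D_k\to0$, while the ratio of the TSVD product to the LSQR product grows at least like $(\varphi\sqrt\ell)^{-(1-s)}$.

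### 5.3 Proof of the lower bound in Theorem 4.1

Implied constants may depend on $\varepsilon$. By monotonicity it suffices to treat small $\varphi$.

*Construction.* Use the model matrix with $\rho=s$ and $\tau=2\ell+C_1$, where $C_1=C_1(\varepsilon)\ge0$ is chosen below. For each $\tau$, take $K$ so large that the quantities in Lemma 5.1 are within a factor $2$ of their limits. Then

$$1/q_K(1-w^2)\asymp e^{(1-w)\tau},\qquad s\le w\le1.$$

Put $k=K+2$ and

$$T_k=\begin{pmatrix}1&0\\0&H\end{pmatrix}+\bigl(\tfrac14e_1+e_2\bigr)\bigl(\tfrac14e_1+e_2\bigr)^T,\qquad \eta^2\chi_K=\frac{\varepsilon^2}4.$$

Then $T_k\succeq I$, and $\eta^2e_k^T(T_k-tI)^{-1}e_k\le\varepsilon^2/4$ for $0\le t\le\varepsilon^2$. Interlacing for the rank-one update gives

$$\frac1{q_K(t)}\le\frac1{p(t)}\le\frac1{(1-t)q_K(t)},\qquad 0\le t\le\varepsilon^2. \tag{20}$$

Since $\varepsilon^2\pi_k\le\log(1/p(\varepsilon^2))\le\varepsilon^2\pi_k/s^2$, it follows that $\pi_k\asymp\ell$.

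Let $y=T_k^{-1}e_1$. Its entries after the first form the vector

$$-\frac{y_1}{4}\,\frac{H^{-1}e_1}{1+e_1^TH^{-1}e_1}.$$

Thus $X\asymp|y_1|$, and Lemma 5.1 gives $g/X\asymp1/\Delta(1)\asymp e^{-\tau}$. The constants here do not depend on $C_1$, so we can choose $C_1$ such that

$$\varphi^2\lesssim g/X\le\varphi^2/4.$$

Complete $T$ as in (2), with $n=k+2$ and

$$S=\begin{pmatrix}\eta^2\zeta+d&\eta'\\ \eta'&t_0\end{pmatrix},\qquad d=\frac{\varphi^2}2,\quad \eta'=\frac{\varepsilon\varphi}4,\quad t_0=\varepsilon^2-\frac{\eta'^2}{\varepsilon^2-\eta^2\zeta-d}.$$

For small $\varphi$ we have $t_0=\varepsilon^2-O(\varphi^2)\ge\varepsilon^2/2$ and $d-\eta'^2/t_0\ge3\varphi^2/8$. Hence $T$ is positive definite, $d_k=d$ and $\|S\|=\varepsilon^2$. Moreover,

$$R_k^2-R_n^2=g^2e_{k+1}^TT^{-1}e_{k+1}=\frac{g^2}{d-\eta'^2/t_0}\le\frac{\varphi^2X^2}6.$$

We can therefore choose $R_n$ in (18) so that $R_k=\varphi X$. The constraints in (5) are then satisfied.

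*The rule selects $k$.* We have $R_{k+1}^2\ge R_n^2\ge\frac56\varphi^2X^2>d_kX^2$ and $\|f_k\|\ge1$. Thus $\Psi_{k+1}\ge\Psi_k$ by (15).

To exclude an earlier stop, note that $\|A(x_k-x_1)\|^2=(x_k-x_1)^TA^Tr_1$ and $g_1=X_1/4$. Since $T_k\succeq I$,

$$\|x_k-x_1\|\le\|A(x_k-x_1)\|\le X_1/4.$$

Consequently $X_k^2-X_1^2\le\frac9{16}X_1^2$ and $R_1^2-R_k^2\le\frac1{16}X_1^2$. The numbers $\pi_j$ increase by interlacing, and the $X_j$ increase by (14). Summing (14) from $j+1$ to $k-1$, we obtain for $j<k$

$$\begin{aligned}(2\pi_j+1)R_{j+1}^2&\le(X_k^2-X_1^2)+(R_1^2-R_k^2)+(2\pi_k+1)R_k^2\\&\le\bigl(\tfrac58+O(\varphi^2\ell)\bigr)X_1^2<X_j^2.\end{aligned}$$

Also $\|f_j\|^2\le d_j$, because $f_j\in\mathcal K_k$. By (15), $\Psi_1>\dots>\Psi_k$. The minimal product rule therefore selects exactly $k$.

*The distance.* Since $t_j\ge1$ for $j\le k$, we have $\sum_{j\le k}\omega_j^2\le\|Av_{k+1}\|^2\le\varepsilon^2$. For $j>k$ we have $(1/p(t_j)-1)/t_j\ge\pi_k$. Thus (3) gives

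$$E\ge s\,g\,\pi_k\gtrsim\varphi^2\ell\,X.$$

Next, $\|(T-t_0I)e_n\|=\eta'$, so $T$ has an eigenvalue $t$ with $|t-t_0|\le\eta'$. For small $\varphi$ it is less than $1$. It is therefore one of $t_{k+1},t_{k+2}$, and $\varepsilon^2-O(\varphi)\le t\le\varepsilon^2$.

Write a corresponding unit eigenvector as $(z^T,\omega,\omega')^T$. The first block row gives $z=-\eta\omega(T_k-tI)^{-1}e_k$, so $\|z\|\lesssim|\omega|$. Row $k+1$ gives

$$\eta'|\omega'|=|\omega|\,\bigl|\eta^2\zeta+d-t-\eta^2e_k^T(T_k-tI)^{-1}e_k\bigr|\lesssim|\omega|.$$

Since the eigenvector has norm one, $|\omega|\gtrsim\varphi$. Finally, $\tau(\sqrt{1-t}-s)=O(\varphi\ell)$, so (20) gives $1/p(t)-1\gtrsim e^{a\tau}$. By (3),

$$E/X\gtrsim e^{-\tau}\,\varphi\,e^{a\tau}\asymp\varphi^{1+2s}.$$

The two lower bounds on $E$ complete the proof of Theorem 4.1. □

## 6 Conclusions

We have determined, up to absolute constants, how far the estimate (1) can be improved using only $\gamma_k/\sigma_k$ and $\Phi_k/\sigma_k$. For fixed $\varepsilon\in(0,1)$, the worst-case distance is of order $\varphi^s\ell^{-(1-s)/2}$. At the index selected by the minimal product rule, it is of order $\varphi^2\ell$ when $\varepsilon\le\sqrt3/2$, and of order $\varphi^{1+2s}$ when $\sqrt3/2<\varepsilon<1$. The stopping test therefore itself improves the guaranteed agreement between LSQR and TSVD.

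These are worst-case results in exact arithmetic, and the examples have unbounded dimension. Smaller bounds remain possible for fixed $k$, or when the decay of the singular values is prescribed.

## References

[1] Bazán FSV, Cunha MCC, Borges LS. Extension of GKB-FP algorithm to large-scale general-form Tikhonov regularization. *Numerical Linear Algebra with Applications* 2014; **21**:316-339.

[2] Paige CC, Saunders MA. LSQR: An algorithm for sparse linear equations and sparse least squares. *ACM Transactions on Mathematical Software* 1982; **8**:43-71.

[3] Golub GH, Kahan W. Calculating the singular values and pseudo-inverse of a matrix. *Journal of the Society for Industrial and Applied Mathematics, Series B* 1965; **2**:205-224.

[4] Regińska T. A regularization parameter in discrete ill-posed problems. *SIAM Journal on Scientific Computing* 1996; **17**:740-749.

[5] van der Sluis A, van der Vorst HA. SIRT- and CG-type methods for the iterative solution of sparse linear least-squares problems. *Linear Algebra and its Applications* 1990; **130**:257-303.

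[6] Hansen PC. *Rank-Deficient and Discrete Ill-Posed Problems.* SIAM: Philadelphia, 1998.

[7] Fierro RD, Hansen PC. Accuracy of TSVD solutions computed from rank-revealing decompositions. *Numerische Mathematik* 1995; **70**:453-471.

[8] Huang Y, Jia Z. Some results on the regularization of LSQR for large-scale discrete ill-posed problems. arXiv:1503.01864.

[9] Jia Z. Approximation accuracy of the Krylov subspaces for linear discrete ill-posed problems. arXiv:1805.10132.

[10] Jia Z. The low rank approximations and Ritz values in LSQR for linear discrete ill-posed problems. arXiv:1811.03454.

[11] Nemirovskii AS. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Computational Mathematics and Mathematical Physics* 1986; **26**(2):7-16.

[12] Hanke M. *Conjugate Gradient Type Methods for Ill-Posed Problems.* Longman: Harlow, 1995.

[13] Hucker L, Reiß M, Stark T. Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

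[14] Ransford T. *Potential Theory in the Complex Plane.* Cambridge University Press: Cambridge, 1995.

[15] Golub GH. Some modified matrix eigenvalue problems. *SIAM Review* 1973; **15**:318-334.

[16] Hestenes MR, Stiefel E. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards* 1952; **49**:409-436.
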